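# A Short Proof of the Strong Redundancy-Capacity Theorem of Universal Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Merhav and Feder showed that the capacity of the channel induced by a class of sources essentially bounds from below the redundancy of any code, for most sources in the class. We prove this in a few lines from a single fact: the mixture code minimizes the average redundancy. The proof uses no minimax theorem, Kuhn–Tucker condition, chain rule, or passage to a limit. It applies to every measurable class, and it bounds the weight of the exceptional set with the optimal constant 1 in place of the original constant $e$.**

*Index Terms*—**Universal coding, redundancy, channel capacity, capacity-achieving prior, mixture codes.**

## I. Introduction

A universal code must compress data from a source $P_\theta$ without knowing the index $\theta\in\Lambda$. The cost of this ignorance is the redundancy, that is, the excess of the expected code length over the entropy. Davisson [1] studied its minimax and maximin values. Gallager [5], Davisson and Leon-Garcia [2], and Ryabko [9] showed that, for blocks of length $n$, both values equal the capacity $C_n$ of the channel from $\theta$ to the data.

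These results leave open whether a code can do much better than $C_n$ on a large part of the class. Rissanen [8] ruled this out for parametric families, and Merhav and Feder [6, Theorem 1] did so in general. Their *strong redundancy-capacity theorem* states that the sources on which a given code has block redundancy at most $(1-\epsilon)C_n$ weigh at most $e\cdot2^{-\epsilon C_n}$ under a capacity-achieving prior $w^*$.

We know of two earlier proofs. The original one [6] applies the redundancy-capacity theorem to the exceptional set, expands the mutual information by the chain rule, and then solves an inequality involving the binary entropy function. The second and simpler one is due to Feder and Merhav [3]. It compares an arbitrary code with a mixture code by means of Markov's and Jensen's inequalities, and it removes the factor $e$. That comparison does not involve the capacity, however. To reach the theorem one needs a second result, the Kuhn–Tucker condition, according to which the $w^*$-mixture has redundancy exactly $C_n$ at $w^*$-almost every source.

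The proof given here needs neither of these two stages. Suppose that the exceptional set is too heavy. Remove its excess weight from $w^*$, and form the mixture code of what remains. On the remainder, this code has average redundancy at most $C_n$, by the definition of capacity. On the removed part, it has average redundancy less than $C_n$, because enough of the exceptional set is still in the mixture. So it averages less than $C_n$ under $w^*$, which is impossible.

Section II gives this proof, which is the contribution of the paper, and compares it with the earlier ones. For completeness, Section III derives the random coding variant of [6]. Section IV contains two examples.

## II. The Shannon Capacity Bound

Let $A$ be a finite alphabet, and let $\{P_\theta,\ \theta\in\Lambda\}$ be probability mass functions on $A^n$, indexed by a measurable space $\Lambda$. As in [6], we assume only that $P_\theta(x^n)$ is measurable in $\theta$ for each $x^n$. Logarithms are to the base 2.

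By a *code* we mean a function $Q\ge0$ on $A^n$ whose sum is at most 1. By Kraft's inequality, the length function $L$ of a uniquely decipherable encoder defines a code $Q=2^{-L}$. Its per-letter redundancy $R_n(L,\theta)$ is given by

$$nR_n(L,\theta)=D(P_\theta\|Q)=\sum_{x^n}P_\theta(x^n)\log\frac{P_\theta(x^n)}{Q(x^n)}. \tag{1}$$

For a *prior* $w$, that is, a probability measure on $\Lambda$, define the mixture code and the average redundancy of $Q$ by

$$P_w=\int_\Lambda w(d\theta)\,P_\theta,\qquad r(Q,w)=\int_\Lambda w(d\theta)\,D(P_\theta\|Q). \tag{2}$$

The mutual information between the index and the data is $I(w)=r(P_w,w)$, and the capacity is $C_n=\sup_w I(w)\le n\log|A|$.

Our only tool is that the mixture is the best code on average:

$$I(w)\le r(Q,w)\qquad\text{for every prior } w \text{ and every code } Q. \tag{3}$$

Indeed, by (1), (2), and $\ln t\le t-1$,

$$I(w)-r(Q,w)=\sum P_w\log\frac{Q}{P_w}\le(\log e)\sum(Q-P_w)\le0,$$

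where the sums run over the support of $P_w$.

*Theorem 1:* Let $w^*$ be a prior with $I(w^*)=C_n$. For every code $Q$ and every $\lambda\ge0$, the set $B=\{\theta:\ D(P_\theta\|Q)\le C_n-\lambda\}$ satisfies

$$w^*(B)\le2^{-\lambda}. \tag{4}$$

The choice $\lambda=\epsilon C_n$ shows that $R_n(L,\theta)>(1-\epsilon)C_n/n$ outside a set of $w^*$-probability at most $2^{-\epsilon C_n}$. This is Theorem 1 of [6] without the factor $e$.

*Proof:* Suppose that $w^*(B)=2^{-\lambda}+\alpha$ with $\alpha>0$; necessarily $\alpha<1$. Let $u=w^*(\cdot\,|B)$. Since $w^*\ge(2^{-\lambda}+\alpha)u$ as measures, we can write

$$w^*=\alpha u+(1-\alpha)v,\qquad\text{where } v \text{ is a prior and } v\ge\frac{2^{-\lambda}}{1-\alpha}\,u .$$

Hence $P_v\ge2^{-\lambda}P_u/(1-\alpha)$. Using this, then (3), and then the definition of $B$, we get

$$r(P_v,u)\ \le\ I(u)+\lambda+\log(1-\alpha)\ <\ r(Q,u)+\lambda\ \le\ C_n. \tag{5}$$

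Since $I(v)\le C_n$, a second use of (3) gives the contradiction

$$C_n=I(w^*)\ \le\ r(P_v,w^*)\ =\ \alpha\,r(P_v,u)+(1-\alpha)I(v)\ <\ C_n.\qquad\blacksquare \tag{6}$$

*Discussion:* The following remarks concern the background and scope of the proof. None of them is needed for Theorem 1.

*Comparison with the Markov–Jensen proof:* The argument of [3], restated from memory in our notation, begins with an inequality valid for any prior $w$:

$$\begin{aligned}w\{\theta:\ D(P_\theta\|Q)\le D(P_\theta\|P_w)-\lambda\}&\le2^{-\lambda}\int w(d\theta)\,2^{E_\theta\log(Q/P_w)}\\&\le2^{-\lambda}\int w(d\theta)\,E_\theta\frac{Q}{P_w}\ \le\ 2^{-\lambda},\end{aligned} \tag{7}$$

where $E_\theta$ denotes expectation under $P_\theta$. To deduce (4), one must also prove that

$$D(P_\theta\|P_{w^*})=C_n\qquad\text{for } w^*\text{-almost every }\theta. \tag{8}$$

The optimality of $w^*$ enters only through (8). For finite $\Lambda$, this is part of the Kuhn–Tucker characterization of capacity [4, Theorem 4.5.1]. For general $\Lambda$, it takes a separate variational argument, usually by differentiation or by lower semicontinuity of the divergence. The two lines (5) and (6) replace both (7) and the proof of (8).

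*Origins of the ingredients:* Conditioning $w^*$ on the exceptional set comes from [6]. It is standard in universal coding that a mixture loses at most $\log(1/c)$ bits against a component of weight $c$. Evaluating the mixture code of a perturbed prior is also the device behind the usual proof of the capacity saddle point (see [7, Ch. 4]), which we recall being attributed to Csiszár. There, one adds a multiple of another prior and lets its weight tend to zero. The step we have not seen elsewhere is to subtract exactly the excess weight of $B$, which yields the theorem at once.

*Infinite alphabets:* Let the data take values in a standard Borel space, let $\theta\mapsto P_\theta$ be a Markov kernel, let codes be subprobability measures, and assume that $C_n<\infty$. Then (3) follows from the standard identity $r(Q,w)=I(w)+D(P_w\|Q)$ (see [7]). Also, $Q\ge cQ'$ still implies $D(P\|Q)\le D(P\|Q')-\log c$. The proof therefore applies unchanged, with no conditions for exchanging integrals with limits or derivatives.

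*Nearly optimal priors:* The capacity need not be attained. For any prior $w$ and any $s>0$, the set $B$ of Theorem 1 satisfies

$$w(B)\le2^{s-\lambda}+\frac{C_n-I(w)}{s}. \tag{9}$$

To see this, suppose that $w(B)=2^{s-\lambda}+\alpha$ with $\alpha>0$, and write $w=\alpha u+(1-\alpha)v$ with $u=w(\cdot\,|B)$. Then (5) becomes $r(P_v,u)<C_n-s$, and (6) becomes $I(w)<C_n-\alpha s$.

## III. The Random Coding Bound

Merhav and Feder also gave bounds in terms of the number of distinguishable sources [6, Theorems 2 and 3]. We follow their argument, with an explicit code in place of the chain rule, and claim no further novelty here.

Let $w$ be any prior, let $K\ge C_n$ and $\lambda>0$, and put $B=\{\theta:\ D(P_\theta\|Q)\le K-\lambda\}$. Let $v=w(\cdot\,|B^c)$, or let $v$ be any prior if $w(B)=1$. The code $(Q+P_v)/2$ loses at most one bit against each of $Q$ and $P_v$. Comparing it with $Q$ on $B$ and with $P_v$ on $B^c$, we get from (3)

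$$I(w)\le1+w(B)(K-\lambda)+(1-w(B))I(v).$$

Since $I(v)\le K$, it follows that

$$w(B)\le\frac{1+K-I(w)}{\lambda}. \tag{10}$$

For $K=C_n$ and $\lambda=\epsilon C_n$, this is the bound for nearly optimal priors stated in [6].

*Theorem 2 ([6]):* Let $\Lambda=\{1,\dots,M\}$ with $M\ge2$, and let $P_e$ be the error probability of the maximum likelihood decision under the uniform prior. For every code $Q$ and every $\epsilon>0$, the fraction of indices $i$ with $D(P_i\|Q)\le(1-\epsilon)\log M$ is at most

$$\frac{P_e\log M+2}{\epsilon\log M}. \tag{11}$$

*Proof of Theorem 2:* For uniform $w$, Fano's inequality gives $I(w)\ge(1-P_e)\log M-1$. Apply (10) with $K=\log M\ge C_n$ and $\lambda=\epsilon\log M$. ■

Now let $\Lambda$ be general and let $w$ be any prior. Draw $\Theta_1,\dots,\Theta_M$ independently from $w$, and draw $X^n$ from $P_{\Theta_1}$. Let $\bar P_e(M)$ be the probability that $P_{\Theta_i}(X^n)\ge P_{\Theta_1}(X^n)$ for some $i\ge2$.

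*Theorem 3 ([6]):* If $M\ge2$ and $\bar P_e(M)\le\delta$, then for every code $Q$ and every $\epsilon>0$,

$$w\{\theta:\ D(P_\theta\|Q)\le(1-\epsilon)\log M\}\le\frac{\delta\log M+2}{\epsilon\log M}. \tag{12}$$

For the largest such $M$, the quantity $\log M$ is the random coding $\delta$-capacity of [6].

*Proof of Theorem 3:* Apply Theorem 2 to $P_{\Theta_1},\dots,P_{\Theta_M}$ and take expectations. The expected fraction of exceptional indices is the left-hand side of (12). The expectation of $P_e$ is at most $\bar P_e(M)$, by symmetry and because $\bar P_e(M)$ counts ties as errors. ■

## IV. Examples

### A. Sources with Disjoint Supports

Let $P_1,\dots,P_M$ have disjoint supports. Then $C_n=\log M$ and $w^*$ is uniform. Let $Q$ be the average of $m$ of these sources. Its redundancy is $\log m$ on each of them and infinite on the others. For $\lambda=\log(M/m)$ we obtain $w^*(B)=m/M=2^{-\lambda}$, so (4) holds with equality.

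If finite code lengths are required, mixing $Q$ with a small multiple of the uniform distribution on $A^n$ comes arbitrarily close to equality. The constant 1 in Theorem 1 is therefore optimal.

### B. Subclasses of Small Capacity

Let $S\subseteq\Lambda$ be a nonempty measurable subclass with capacity $C_n(S)$. The proof of Theorem 1 used the definition of $B$ only to ensure that $I(u)\le C_n-\lambda$. This inequality also holds for $u=w^*(\cdot\,|S)$ and $\lambda=C_n-C_n(S)$. Hence

$$w^*(S)\le2^{\,C_n(S)-C_n}. \tag{13}$$

In particular, a capacity-achieving prior gives no single source a weight above $2^{-C_n}$. This special case is a known consequence of the Kuhn–Tucker conditions (compare [10, Lemma 4]).
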